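# Clock-Free Solving of Bounded-Depth Zero-Sum Games using Only Bilinearity and Boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for 2-player zero-sum partially observable stochastic games (zs-POSGs) rely on two features of the model: a clock shared by the players, which nests the subproblems, and a range of rewards, which provides Lipschitz constants. We show that neither is needed to converge in few iterations. Consider two players with perfect recall, each making at most $d$ decisions in any play, with $N$ sequences in total, and any payoff that is bilinear in their realization plans. We give a deterministic algorithm that uses $(2d\log_2 N/\epsilon)^{O(d)}$ gradient evaluations and returns strategies whose exploitability is at most $\epsilon$ times the *stake* of the game, i.e., the range of its expected payoff. The order of moves may be hidden, and the stake may be polynomially smaller than the range of rewards.

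Three consequences follow. For fixed $d$ and inverse-polylogarithmic $\epsilon$, the value of an explicitly given game can be approximated in NC. Refereed games in which each player is questioned a constant number of times, in a secret and adaptive order, capture exactly PSPACE. Finally, zs-POSGs in which each player gets a bounded number of non-null observations can be approximately solved in a number of iterations polynomial in the horizon, although each iteration may take exponential time.

## 1 Introduction

In adversarial problems such as patrolling or intrusion detection, a player hears about her opponent only now and then, and cannot tell how often he has acted in the meantime. We consider finite 2-player zero-sum games with perfect recall, zs-POSGs being the main example. We ask how many successive passes over such a game are needed to find nearly unexploitable strategies.

One line of work is dynamic programming. Wiggers et al. [21] established concavity and convexity properties of the optimal value function. Delage, Buffet and Dibangoye [5] added Lipschitz continuity and obtained a convergent heuristic search (see also [6, 7]). Their iteration bound comes from covering the space of occupancy states, and is exponential in the number of histories. Their recursion runs over a stage index common to both players, which games with a hidden order of moves do not have [13]. Their Lipschitz constant is proportional to the range of rewards, even when much less is actually at stake.

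Another line of work uses the sequence form [14], which needs no clock. But the general iteration bounds of counterfactual regret minimization [22] and of first-order methods [12] grow polynomially with the number of histories, even at fixed depth. For a learner facing arbitrary payoffs, this growth is unavoidable [9]. Polylogarithmic bounds are known for one-shot Bayesian games [10, 16], for a simplex against a box [20], and when all moves of one player precede those of the other [11]. In each of these cases, the decisions of one player have weights that are fixed in advance.

We obtain a polylogarithmic bound at every fixed depth, for every bilinear payoff, in three steps. First, we keep only the players' private decision trees and the payoff matrix, and measure errors relative to the stake (Sec. 2). Second, we show that boundedness alone implies a Lipschitz property in a norm defined by the trees, and we introduce closed-form selection and update operators (Sec. 3). Third, we nest $8d$ time scales and *learn* the weights of the decision points at each of them (Sec. 4). Theorem 2 is the main result, and Sec. 5 draws its consequences.

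Several ingredients are borrowed: the extragradient step [15], dilated entropies [12], regularization toward a periodically updated strategy [17], learners restarted at nested time scales [4], local exponential weights in a fixed Markov decision process [8], and iterative reweighting [3]. When both strategy sets are boxes, Grothendieck's factorization theorem [18] already implies that suitable weights exist. Our contribution is a way of finding weights from gradients alone for trees of any depth, and the argument that bounds the interaction between the players without ordering their moves (App. D.2).

## 2 Background

*Note:* Inequalities, absolute values, minima and products of vectors are componentwise. The scalar product is written $\langle\cdot,\cdot\rangle$.

### 2.1 Re-casting Games as Pairs of Decision Trees

A *decision tree* has a finite set $\Theta$ of *decision points* (private histories) and a finite set $\Sigma$ of *sequences*, where:

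- $\Sigma$ consists of the root $\emptyset$ and the pairs $\theta a$, with $a$ an action available at $\theta$;
- each $\theta$ has a parent sequence $p(\theta)$, and $\mathrm{Ch}(\sigma)=\{\theta: p(\theta)=\sigma\}$;
- the *depth* is the largest number of decision points on a path from the root.

The *(realization) plan* $x\in\mathbb R^\Sigma$ of a behavioral strategy gives each sequence the product of the probabilities of its actions. Writing $x(\theta)$ for $x(p(\theta))$, plans form the polytope
$$\mathcal X=\Big\{x\ge 0 : x(\emptyset)=1,\ \textstyle\sum_a x(\theta a)=x(\theta)\ \ \forall\theta\Big\}.$$
The decision rules of $x$ are $\beta_x(a|\theta)=x(\theta a)/x(\theta)$. The plan of the uniformly random strategy is denoted $m_0$.

In a finite game with perfect recall, each player $i$ has her own tree, and the expected payoff of (maximizing) player 1 is [14]
$$V(x^1,x^2)=(x^1)^\top A\,x^2 .$$
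A zs-POSG of horizon $H$ gives two trees of depth $H$. The same form holds when there is no clock, for instance when a coin decides who moves first and neither player is told.

From now on, a *game* is any pair of decision trees together with any real matrix $A$. A *gradient evaluation* returns $Ax^2$ and $A^\top x^1$ for a given profile $(x^1,x^2)$.

### 2.2 Gap and Stake

The *gap* (exploitability) of a profile and the *stake* of a game are
$$\mathrm{gap}(x)=\max_{y^1}V(y^1,x^2)-\min_{y^2}V(x^1,y^2),\qquad S=\max V-\min V,$$
all extrema being taken over plans. The stake is at most the range of terminal payoffs. It can be much smaller, however the game is represented.

**Proposition 1** (Proof in App. B). *For every power of two $n$, there is a game with $S>0$, whose trees have depth 1 and $n$ binary decision points each, such that every extensive-form game with these trees and this expected payoff has terminal payoffs of range at least $\sqrt n\,S$.*

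Reaching a gap of $\epsilon S$ through a guarantee stated in terms of rewards may thus require polynomially small accuracy.

### 2.3 Introducing the Joint Field

Let us glue the two trees at their roots. This gives a single decision tree, whose plans are the profiles $x=(x^1,x^2)$. From now on, $\mathcal X$, $\Theta$ and $\Sigma$ refer to a single tree, of depth at most $d\geq 1$, with $N=|\Sigma|\ge2$ sequences, and we set $\Lambda=\lceil\log_2N\rceil$.

For a positive $S'\ge S$, define $F(x)=(Ax^2,-A^\top x^1)/(2S')$, with $0$ as root component. This *field* $F:\mathcal X\to\mathbb R^\Sigma$ is affine and satisfies
$$|\langle F(x),y-y'\rangle|\le 1\qquad\forall x,y,y'\in\mathcal X.\tag{1}$$
Moreover, $2S'\langle F(x),y-x\rangle=V(y^1,x^2)-V(x^1,y^2)$. So, for plans $x_1,\dots,x_M$ with mean $\bar x$,
$$\mathrm{gap}(\bar x)=2S'\,\max_{y\in\mathcal X}\frac1M\sum_{t=1}^M\langle F(x_t),y-x_t\rangle.\tag{2}$$
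Until Sec. 4.3, $F$ is any affine map satisfying (1).

## 3 Properties of the Field and Related Operators

### 3.1 Lipschitz Continuity of $F$

Choose a distribution $\pi(\cdot|\sigma)$ on each non-empty set $\mathrm{Ch}(\sigma)$, and let $\mu(\theta)$ be the product of these probabilities along the path to $\theta$. We call $\mu$ a *weighting*. Together with a plan $x$, it defines a random walk down the tree, which visits $\theta$ with probability $\mu(\theta)x(\theta)$. Counting visited decision points gives
$$\sum_\theta\mu(\theta)x(\theta)\le d,\qquad \sum_{\theta'\text{ below }\theta a}\mu(\theta')x(\theta')\le(d-1)\,\mu(\theta)\,x(\theta a).\tag{3}$$

For $\delta\in\mathbb R_+^\Theta$, let $\|\delta\|=\max_\mu\langle\mu,\delta\rangle$, the maximum being over weightings. For $z$ in $\mathcal E=\{z\in\mathbb R^\Sigma:z(\emptyset)=0\}$, let
$$[z](\theta)=\sum_a|z(\theta a)|\qquad\text{and}\qquad\|z\|=\|[z]\|.$$

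Let $F'$ be the linear part of $F$, and let $B(z,v)=\langle F'v,z\rangle$ for $z,v$ in the span of $\mathcal X-\mathcal X$. By (1), $|B(z,v)|\le2$ when $z,v\in\mathcal X-\mathcal X$.

**Lemma 1** (Proof in App. C.1). *$B$ extends to a bilinear form on $\mathcal E$ such that $|B(z,v)|\le 8d^2\|z\|\,\|v\|$.*

We fix this extension, which is used only in the analysis. Since $\|z\|$ is monotone in $|z|$, it will allow us to cut vectors into pieces and to flip their signs.

### 3.2 Weighted Divergences

For a weighting $\mu$, a plan $y$, and a full-support plan $x$, let
$$D_\mu(y\|x)=\sum_\theta\mu(\theta)\,y(\theta)\,\mathrm{KL}\big(\beta_y(\cdot|\theta)\,\|\,\beta_x(\cdot|\theta)\big).$$
By the chain rule, this is the Kullback–Leibler divergence between the laws of the two random walks. Pinsker's inequality, applied at each depth, gives
$$\langle\mu,[y-x]\rangle\le d\sqrt{2D_\mu(y\|x)}.\tag{4}$$
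A *penalty* is a function $P(y)=C\sum_{i=1}^jD_{\mu_i}(y\|c_i)$, where $C>0$, the weightings $\mu_i$ are positive, and the *anchors* $c_i$ are full-support plans.

### 3.3 Related Operators

**Selection Operator.** Given $g\in\mathbb R^\Sigma$ and a penalty $P$, let $w(\theta)=C\sum_i\mu_i(\theta)$ and compute, from the leaves up,
$$Q(\theta,a)=g(\theta a)+C\sum_i\mu_i(\theta)\ln\beta_{c_i}(a|\theta)+\!\!\sum_{\theta'\in\mathrm{Ch}(\theta a)}\!\!\nu(\theta'),\qquad \nu(\theta)=w(\theta)\ln\sum_a\exp\frac{Q(\theta,a)}{w(\theta)}.$$
Then $\mathrm{Sel}(g,P)$ is the full-support plan with decision rules $\exp\big((Q(\theta,a)-\nu(\theta))/w(\theta)\big)$.

**Lemma 2** (Proof in App. C.2). *If $x=\mathrm{Sel}(g,P)$, then, for all $y\in\mathcal X$,*
$$\langle g,y\rangle-P(y)=\langle g,x\rangle-P(x)-C\sum_iD_{\mu_i}(y\|x).$$
*In particular, $x$ maximizes $\langle g,\cdot\rangle-P$.*

**Updating Anchors.** Suppose that $T\ge2$ batches of full-support plans arrive in turn. The first anchor is $c^1=m_0$. After batch $n$, the decision rules of $c^{n+1}$ are $(1-\frac1T)$ times the mean decision rules of that batch, plus $\frac1T$ times the uniform ones.

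**Lemma 3** (Proof in App. C.3). *For any weighting $\mu$ and any $y\in\mathcal X$,*
$$\frac1T\sum_{n=1}^T\Big(D_\mu(y\|c^n)-\operatorname*{mean}_{\xi\in\text{batch }n}D_\mu(y\|\xi)\Big)\le\frac{3d\Lambda}{T}.$$

**Updating Weights.** Let $e$ be a sum of $j$ full-support plans. Suppose that vectors $\delta^1,\dots,\delta^K$, with $0\le\delta^k(\theta)\le e(\theta)$, arrive in turn. Before seeing $\delta^k$, the *weight learner* proposes the weighting $\mu^k$ generated by
$$\pi^k(\theta|\sigma)\propto\exp\Big(d^{-2}\sum_{k'<k}G^{k'}(\theta)\Big),\qquad\theta\in\mathrm{Ch}(\sigma).$$
After seeing $\delta^k$, it computes from the leaves up
$$G^k(\theta)=\frac{\delta^k(\theta)}{e(\theta)}+\sum_a\frac{e(\theta a)}{e(\theta)}G^k(\theta a),\qquad G^k(\sigma)=\sum_{\theta\in\mathrm{Ch}(\sigma)}\pi^k(\theta|\sigma)\,G^k(\theta).$$

**Lemma 4** (Proof in App. C.4). *The weight learner ensures*
$$\Big\|\sum_k\delta^k\Big\|\le3\sum_k\langle\mu^k,\delta^k\rangle+3jd^3\Lambda.$$

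The additive term does not grow with $K$. A term of order $\sqrt K$ would not suffice for our proof.

## 4 Nested Reweighting for Zero-Sum Games

### 4.1 Algorithm

Algorithm 1 has $L$ *levels*, which are unrelated to the stages of the game. A call at level $j$ runs $K$ *epochs*, each with its own weighting $\mu_j$. An epoch runs $T$ *rounds*, each with its own anchor $c_j$. In each round, the level adds one term to the penalty, computes the minimizer $m_j$ of the result (its *center*), and calls the next level. Decision points at which the iterates stray from the centers gain weight in later epochs.

> **Algorithm 1.** Set $P_0=0$ and call Explore$(1)$.
>
> **Explore$(j)$, for $j\le L$:**
>
> 1. Set $e_{j-1}=m_0+\dots+m_{j-1}$, and start a new weight learner with $e=e_{j-1}$.
> 2. Repeat $K$ times (epochs):
>    - Get $\mu_j$ from the weight learner, and set $c_j=m_0$.
>    - Repeat $T$ times (rounds):
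>      - Set $P_j=P_{j-1}+C\,D_{\mu_j}(\cdot\|c_j)$ and $m_j=\mathrm{Sel}(0,P_j)$.
>      - Call Explore$(j+1)$.
>      - Update the anchor $c_j$ with the batch of plans $x^+$ produced in this round.
>    - Give the weight learner the mean of $\delta_j$ over the iterations of this epoch.
>
> **Explore$(L+1)$ (one iteration):**
>
> 1. Set $x^-=m_L$, $\;x=\mathrm{Sel}(F(x^-),P_L)$, and $x^+=\mathrm{Sel}(F(x),P_L)$.
> 2. For each $j\le L$, set $\Delta_j=[x^--m_j]+[x-m_j]+[x^+-m_j]$ and $\delta_j(\theta)=\min\{e_{j-1}(\theta),\Delta_j(\theta)\}$.
> 3. Record $x$.

**Setting the Parameters.** For a target accuracy $\epsilon\in(0,1]$, we take
$$L=8d,\qquad K=\Big\lceil\frac{10^7d^{12}\Lambda^2}{\epsilon}\Big\rceil,\qquad C=81K^2,\qquad T=\Big\lceil\frac{6LCd\Lambda}{\epsilon}\Big\rceil.\tag{5}$$

### 4.2 Finite-Time Convergence

**Theorem 1** (Proof in App. D). *Let $F$ be an affine map satisfying (1) on the plans of a decision tree of depth at most $d$. With parameters (5), Algorithm 1 performs $M=(KT)^L=(2d\Lambda/\epsilon)^{O(d)}$ iterations, each evaluating $F$ twice, and the recorded plans satisfy*
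$$\max_{y\in\mathcal X}\ \frac1M\sum_{t=1}^M\langle F(x_t),y-x_t\rangle\le\epsilon .$$

*Proof (sketch).* Telescoping leaves a single error term, the mean of $B(x^+-x,\,x-x^-)$. Follow the path to a given sequence for as long as the centers $m_0,\dots,m_j$ account for the mass that the iterates put on it. This prefix can grow with $j$ at most $d-1$ times, so it *stalls* at most levels. Grothendieck's inequality then reduces the error to its parts on stalled sequences.

At a given level, the weight learner ensures that stalled parts taken from the $K$ epochs barely overlap: their sum has a norm bounded independently of $K$. Adding them with random signs gives one pair of vectors on which $B$ collects the errors of all $K$ epochs. By Lemma 1, the mean error is thus $O(d^{12}\Lambda^2/K)$. ∎

### 4.3 Execution

The players execute the decision rules of the mean plan $\bar x$, and (2) bounds its gap. The stake need not be known in advance.

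**Theorem 2** (Proof in App. D.3). *There is a deterministic algorithm that, given two decision trees of depth at most $d$ with $N$ sequences in total, gradient access to any real matrix $A$, and $\epsilon\in(0,1]$, returns a profile $x$ with*
$$\mathrm{gap}(x)\le\epsilon\,S$$
*after $(2d\log_2N/\epsilon)^{O(d)}$ gradient evaluations.*

## 5 Consequences

**Parallel Time.** Every operator above is a pass over a shallow tree, so few iterations translate into small circuit depth.

**Corollary 1** (Proof in App. E.1). *Fix $d$ and $c$. Given two decision trees of depth at most $d$ and a rational matrix $A$, of total bit length $n$, the value of the game can be approximated within $S/(\log_2n)^c$ in NC.*

**Referees Who Hide the Order of Moves.** Consider a polynomial-time referee with private coins and an input $\omega$. Depending on its coins and on all previous answers, it repeatedly chooses one of two unbounded players, sends her a private question, and receives her answer. It questions each player at most $d$ times, then accepts or rejects. A player sees only her own questions and answers. The referee *decides* a language if, for some polynomial $q$, the value of the acceptance probability is at least $\frac12+1/q(|\omega|)$ on members and at most $\frac12-1/q(|\omega|)$ on non-members.

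**Corollary 2** (Proof in App. E.2). *For every constant $d\ge1$, the languages decided by such referees are exactly those of PSPACE.*

Feige and Kilian [10] obtained PSPACE for one synchronous round. Gutoski and Wu [11] obtained it when all exchanges with one player come first, and left open the case of several rounds. Corollary 2 allows any constant number of exchanges, in an order that may be both secret and adaptive.

**zs-POSGs with Rare Observations.** Consider a zs-POSG of horizon $H$ in which each player has at most $\alpha\ge2$ actions and at most $\alpha$ observations. Assume that one observation is designated as *null*, and that each player receives at most $k$ other observations before her last action, at arbitrary and private times. Any zs-POSG qualifies with $k=H-1$.

**Corollary 3** (Proof in App. E.3). *In such a zs-POSG, a profile with gap at most $\epsilon S$ can be found with $(2H\log_2\alpha/\epsilon)^{O(k+1)}$ gradient evaluations, on trees that may be exponentially large. For fixed $k$, rational data, rewards in $[0,1]$, and $H$ and $1/\epsilon$ given in unary, the value can be approximated within $\epsilon$ in polynomial space.*

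## 6 Discussion

Starting from the use of Lipschitz bounds and nested subproblems in zs-POSG planning [5], we have shown that both can be obtained from the players' private decision trees and a bound on the expected payoff. At fixed depth and accuracy, polylogarithmically many gradient evaluations suffice, whatever the way in which the players interact.

The result concerns iterations, parallel time and space. The constants in (5) are far too large for practical use, and we report no experiments. Some strong dependence on $d$ is to be expected: uniform circuits of depth polynomial in $d$ and $\log n$ would imply PSPACE = EXP, because refereed games with polynomially many rounds capture EXP [10].

Open questions include whether it suffices that only one tree be shallow, whether the dependence on the accuracy can be reduced to $1/\epsilon$ for arbitrary matrices, and whether Theorem 2 has an analogue for quantum strategies.

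## References

[1] P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.

[2] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.

[3] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[4] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

[5] A. Delage, O. Buffet, J. Dibangoye. HSVI for zs-POSGs using concavity, convexity and Lipschitz properties. arXiv:2110.14529, 2021.

[6] A. Delage, O. Buffet, J. Dibangoye, A. Saffidine. HSVI can solve zero-sum partially observable stochastic games. arXiv:2210.14640, 2022.

[7] E. Escudie, M. Sabatelli, O. Buffet, J. Dibangoye. ε-optimally solving two-player zero-sum POSGs. arXiv:2511.11282, 2025.

[8] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

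[9] Z. Fan, C. Kroer, G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

[10] U. Feige, J. Kilian. Making games short. *STOC*, 1997.

[11] G. Gutoski, X. Wu. Parallel approximation of min-max problems. *Comput. Complexity*, 2013. arXiv:1011.2787.

[12] S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.

[13] S. Jakobsen, T. Sørensen, V. Conitzer. Timeability of extensive-form games. *ITCS*, 2016. arXiv:1502.03430.

[14] D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games Econ. Behav.*, 1996.

[15] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

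[16] B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.

[17] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization. *ICML*, 2021.

[18] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[19] J. Reif. Logarithmic depth circuits for algebraic functions. *SIAM J. Comput.*, 1986.

[20] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[21] A. Wiggers, F. Oliehoek, D. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. arXiv:1606.06888, 2016.

[22] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## A Synthetic Table

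| Object | Role | Constant during |
|---|---|---|
| $e_{j-1}=m_0+\dots+m_{j-1}$ | sum of the outer centers | a call to Explore$(j)$ |
| $\mu_j$ | weighting | a level-$j$ epoch |
| $c_j,\ P_j,\ m_j$ | anchor, penalty, center | a level-$j$ round |
| $x^-,\ x,\ x^+$ | extragradient iterates | an iteration |
| $\Delta_j,\ \delta_j$ | deviation from $m_j$, and its truncation | an iteration |

Means are always taken over iterations. All calls, epochs and rounds of a given level have equal lengths, so a bound on the mean over each of them also holds over any union of them.

## B Background

**Proof of Proposition 1.** Identify plans with vectors $x,y\in[-1,1]^n$, and let $V=x^\top Wy$, with $W$ an $n\times n$ Hadamard matrix. Its spectral norm is $\sqrt n$, so $0<S\le2n^{3/2}$.

Consider an extensive-form game realizing $V$, with terminal payoffs of range $R$, and fix all chance moves. If player 1 moves first, at decision point $i$, the payoff of a pure profile has the form
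$$\sum_{b=\pm1}\frac{1+bx_i}{2}\,(\eta_b+\gamma_b\,y_{j_b}),\qquad|\gamma_b|\le R/2.$$
The absolute values of its degree-2 coefficients sum to at most $R/2$. The same holds if player 2 moves first or if nobody moves. Averaging over chance gives $n^2\le R/2$, so $R\ge\sqrt n\,S$. ∎

## C Properties of the Field and Related Operators

### C.1 Proof of Lemma 1

Let $u_\theta\in\mathcal E$ be the vector obtained by putting a unit mass at $\theta$ and playing uniformly from there on. Let $u_{\theta a}$ be obtained by playing $a$ at $\theta$ and uniformly afterwards, so that $u_{\theta a}=\mathbf 1_{\theta a}+\sum_{\theta'\in\mathrm{Ch}(\theta a)}u_{\theta'}$. Define
$$\Pi z=\sum_{\theta,a}z(\theta a)\,(u_{\theta a}-u_\theta).$$
For a plan $x$, the terms $x(\theta)u_\theta$ cancel unless $\theta\in\mathrm{Ch}(\emptyset)$, which gives $\Pi x=x-m_0$. Hence $\Pi$ is the identity on $\mathcal X-\mathcal X$.

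Let $z\ge0$ be supported on sequences of a single length $h$, with $\|z\|\le1$. We claim that $\Pi z\in\mathcal X-\mathcal X$. Set $f(\theta)=[z](\theta)$ at depth $h$. Above that depth, set
$$f(\sigma)=\max_{\theta\in\mathrm{Ch}(\sigma)}f(\theta),\qquad f(\theta)=\sum_af(\theta a),$$
an empty maximum being $0$. Then $f(\emptyset)=\|z\|\le1$.

Let $y$ be the plan that plays $a$ with probability $f(\theta a)/f(\theta)$ at each $\theta$ of depth less than $h$ with $f(\theta)>0$, and plays uniformly elsewhere. By induction from the root, $y(\theta)\ge f(\theta)$ down to depth $h$. Below a decision point $\theta$ of depth $h$, the vector $y+\Pi z$ equals
$$\big(y(\theta)-[z](\theta)\big)u_\theta+\sum_az(\theta a)\,u_{\theta a},$$
a non-negative combination of total mass $y(\theta)$. Elsewhere it equals $y$. So $y+\Pi z$ is a plan, which proves the claim.

Now split any $z\in\mathcal E$ by length and by sign. Each of the at most $2d$ parts has norm at most $\|z\|$, so $\Pi z$ is a sum of at most $2d$ elements of $\|z\|\,(\mathcal X-\mathcal X)$. The form $(z,v)\mapsto B(\Pi z,\Pi v)$ is therefore well defined, extends $B$, and is bounded in absolute value by $2(2d)^2\|z\|\,\|v\|$. ∎

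### C.2 Proof of Lemma 2

Multiply the identity $Q(\theta,a)-\nu(\theta)=w(\theta)\ln\beta_x(a|\theta)$ by $y(\theta a)$ and sum over $\theta$ and $a$. The terms $y(\theta)\nu(\theta)$ cancel unless $\theta\in\mathrm{Ch}(\emptyset)$. Subtracting $\sum_{\theta,a}w(\theta)y(\theta a)\ln\beta_y(a|\theta)$ from both sides gives
$$\langle g,y\rangle-P(y)=g(\emptyset)+\sum_{\theta\in\mathrm{Ch}(\emptyset)}\nu(\theta)-C\sum_iD_{\mu_i}(y\|x).$$
Subtracting the same identity written for $y=x$ concludes the proof. ∎

### C.3 Proof of Lemma 3

KL is convex in its second argument, and $-\ln(1-1/T)\le2/T$. With (3), this gives
$$D_\mu(y\|c^{n+1})\le\operatorname*{mean}_{\xi\in\text{batch }n}D_\mu(y\|\xi)+\frac{2d}{T}.$$
The sum over $n$ in the statement thus telescopes to at most $D_\mu(y\|m_0)+2d\le d\Lambda+2d\le3d\Lambda$. ∎

### C.4 Proof of Lemma 4

Unfolding the definitions gives $0\le G^k\le d$ and $j\,G^k(\emptyset)=\langle\mu^k,\delta^k\rangle$.

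For $0\le t\le1/d$, we have $\exp(t)\le1+(1+1/d)t$. So, at step $k$, the logarithm of the normalizing constant of $\pi^k(\cdot|\sigma)$ increases by at most $d^{-2}(1+1/d)G^k(\sigma)$. It is initially at most $\Lambda$. Therefore
$$\max_{\theta\in\mathrm{Ch}(\sigma)}\sum_kG^k(\theta)\le\Big(1+\frac1d\Big)\sum_kG^k(\sigma)+d^2\Lambda.\tag{6}$$

Define, an empty maximum being $0$,
$$G^*(\theta)=\frac{\sum_k\delta^k(\theta)}{e(\theta)}+\sum_a\frac{e(\theta a)}{e(\theta)}G^*(\theta a),\qquad G^*(\sigma)=\max_{\theta\in\mathrm{Ch}(\sigma)}G^*(\theta).$$
Then $j\,G^*(\emptyset)=\|\sum_k\delta^k\|$. We show by induction on $h$ that, if paths below $\sigma$ contain at most $h$ decision points,
$$G^*(\sigma)\le\Big(1+\frac1d\Big)^h\Big(\sum_kG^k(\sigma)+hd^2\Lambda\Big).$$
This is clear for $h=0$. For $\theta\in\mathrm{Ch}(\sigma)$, the ratios $e(\theta a)/e(\theta)$ sum to 1, so the induction hypothesis yields
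$$G^*(\theta)\le\Big(1+\frac1d\Big)^{h-1}\Big(\sum_kG^k(\theta)+(h-1)d^2\Lambda\Big),$$
and (6) completes the step. Finally, take $\sigma=\emptyset$ and $h=d$, and use $(1+1/d)^d<3$. ∎

## D Nested Reweighting for Zero-Sum Games

We write $D_i$ for $D_{\mu_i}$.

### D.1 Telescoping and Stability

**Lemma 5.** *At each iteration, for all $y\in\mathcal X$,*
$$\langle F(x),y-x\rangle\le P_L(y)-P_L(x)-C\sum_{i=1}^LD_i(y\|x^+)+B(x^+-x,\,x-x^-).$$

*Proof.* Lemma 2, applied to $x^+$ and then to $x$, gives
$$\langle F(x),y-x^+\rangle=P_L(y)-P_L(x^+)-C\sum_iD_i(y\|x^+),$$
$$\langle F(x^-),x^+-x\rangle\le P_L(x^+)-P_L(x).$$
Add these to $\langle F(x)-F(x^-),x^+-x\rangle=B(x^+-x,x-x^-)$. ∎

By Lemma 3 and the choice of $T$, for any plan $y$ held fixed during a level-$i$ epoch,
$$\operatorname*{mean}_{\text{epoch}}\ C\big(D_i(y\|c_i)-D_i(y\|x^+)\big)\le\frac{\epsilon}{2L}.\tag{7}$$

**Lemma 6.** *In each level-$j$ round, the mean of $\langle\mu_j,\Delta_j\rangle$ is at most $d/K$. Consequently, in each call to Explore$(j)$, the vectors $\delta^1,\dots,\delta^K$ given to the weight learner satisfy*
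$$\Big\|\sum_k\delta^k\Big\|\le4Ld^3\Lambda.$$

*Proof.* Apply Lemma 5 with $y=m_j$, and drop the non-positive terms $-C\,D_i(m_j\|x^+)$ for $i\le j$. By (1), and since the term in $B$ is at most 2,
$$P_L(x)\le P_j(m_j)+C\sum_{i>j}\big(D_i(m_j\|c_i)-D_i(m_j\|x^+)\big)+3.$$
During the round, $m_j$ is fixed, and the round is a union of complete level-$i$ epochs for each $i>j$. By (7), the mean of $P_L(x)$ is at most $P_j(m_j)+7/2$.

Since $x^-$ minimizes $P_L$, we have $P_L(x^-)\le P_L(x)$. Since $x^+$ maximizes $\langle F(x),\cdot\rangle-P_L$, (1) gives $P_L(x^+)\le P_L(x)+1$. On the other hand, Lemma 2 with $g=0$ shows that, for any plan $\xi$,
$$P_L(\xi)\ge P_j(\xi)\ge P_j(m_j)+C\,D_j(\xi\|m_j).$$
So the mean of $D_j(\xi\|m_j)$ is at most $9/(2C)$ for each $\xi\in\{x^-,x,x^+\}$. By (4) and Jensen's inequality, the mean of $\langle\mu_j,\Delta_j\rangle$ is at most $3d\sqrt{9/C}=d/K$.

As $\delta_j\le\Delta_j$, Lemma 4 gives $\|\sum_k\delta^k\|\le3d+3Ld^3\Lambda\le4Ld^3\Lambda$. ∎

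### D.2 Bounding the Interaction Term

For $\rho\in\mathcal E$ with $\rho\ge0$, define
$$\Gamma(\rho)=\max\{B(z,v):|z|\le\rho,\ |v|\le\rho\}.$$

Fix an iteration, and let
$$s=\frac{x^-+x+x^+}{3}\in\mathcal X,\qquad\rho=\max\{x^-,x,x^+\}-\min\{x^-,x,x^+\}.$$
Then $\rho\le3s$, $\;[\rho]\le\Delta_j$ for every $j$, and
$$B(x^+-x,\,x-x^-)\le\Gamma(\rho).\tag{8}$$

For $0\le j\le L$, let $e_j=m_0+\dots+m_j$, and call a sequence $\sigma$ *$j$-covered* if $s(\sigma)\le2e_j(\sigma)$. The root is always covered.

Let $\emptyset=\sigma_0,\sigma_1,\dots,\sigma_h=\sigma$ be the sequences on the path to some $\sigma\ne\emptyset$. Let $\ell_j(\sigma)$ be the largest $\ell\le h-1$ such that $\sigma_0,\dots,\sigma_\ell$ are all $j$-covered. Since $e_j$ increases with $j$,
$$0\le\ell_0(\sigma)\le\dots\le\ell_L(\sigma)\le d-1.$$
We say that $\sigma$ is *stalled at level* $j\in\{1,\dots,L\}$ if $\ell_j(\sigma)=\ell_{j-1}(\sigma)$. Each $\sigma$ is stalled at all but at most $d-1$ levels. Let $\rho_j$ equal $\rho$ on the sequences stalled at level $j$, and $0$ elsewhere.

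**Lemma 7.** *At each iteration, $\Gamma(\rho)\le\frac2L\sum_{j=1}^L\Gamma(\rho_j)$.*

*Proof.* We use Grothendieck's inequality [18]. It states that, if a real matrix $X$ satisfies $|\sum X_{\sigma\tau}a_\sigma b_\tau|\le\Gamma$ for all scalars $a_\sigma,b_\tau\in[-1,1]$, then $|\sum X_{\sigma\tau}\langle a_\sigma,b_\tau\rangle|\le K_G\Gamma$ for all vectors $a_\sigma,b_\tau$ in a Euclidean unit ball, where $K_G<2$.

Let $z,v$ attain $\Gamma=\Gamma(\rho)$. Let $I_j$ be the indicator vector of the non-root sequences that are *not* stalled at level $j$, and let $\kappa=\sum_jI_j$, so that $0\le\kappa\le d$. By bilinearity,
$$\sum_jB\big((1-I_j)z,(1-I_j)v\big)=L\Gamma-B(\kappa z,v)-B(z,\kappa v)+\sum_jB(I_jz,I_jv).$$
The left-hand side is at most $\sum_j\Gamma(\rho_j)$. On the right, the second and third terms are each at most $d\Gamma$ in absolute value. The last term equals
$$\sum_{\sigma,\tau}B_{\sigma\tau}\,z(\sigma)v(\tau)\,\langle I(\sigma),I(\tau)\rangle,$$
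where $(B_{\sigma\tau})$ is the matrix of $B$, and $I(\sigma)=(I_j(\sigma))_j$ has Euclidean norm at most $\sqrt d$. By Grothendieck's inequality, it is at most $2d\Gamma$ in absolute value. Hence $\sum_j\Gamma(\rho_j)\ge(L-4d)\Gamma=L\Gamma/2$. ∎

**Lemma 8.** *At each iteration, for each level $j$ and every weighting $\mu$, we have $\langle\mu,[\rho_j]\rangle\le6d\,\langle\mu,\delta_j\rangle$.*

*Proof.* Let $\sigma$ be stalled at level $j$, with $\ell=\ell_j(\sigma)=\ell_{j-1}(\sigma)$. Write $\sigma_{\ell+1}=\theta a$, and *charge* $\sigma$ to $\theta$. Two properties hold:

- The parent $p(\theta)=\sigma_\ell$ is $(j-1)$-covered, so $3s(\theta)\le6e_{j-1}(\theta)$.
- Either $\sigma=\theta a$, or $\sigma$ lies strictly below $\theta a$ and $\theta a$ is not $j$-covered.

Consider a decision point $\theta$ that receives a charge. Let $U(\theta)$ be the sum of $3s(\theta a)$ over the actions $a$ such that $\theta a$ is not $j$-covered. By $\rho\le3s$ and (3), the sequences charged to $\theta$ contribute to $\langle\mu,[\rho_j]\rangle$ at most
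$$\mu(\theta)\,\big([\rho](\theta)+(d-1)U(\theta)\big).$$

Both $[\rho](\theta)$ and $U(\theta)$ are at most $3s(\theta)\le6e_{j-1}(\theta)$. If $\theta a$ is not $j$-covered, then $s(\theta a)>2m_j(\theta a)$, so
$$3s(\theta a)\le6\big(s(\theta a)-m_j(\theta a)\big)\le2\sum_{\xi=x^-,\,x,\,x^+}|\xi(\theta a)-m_j(\theta a)|.$$
Thus $U(\theta)\le2\Delta_j(\theta)$, and we also have $[\rho](\theta)\le\Delta_j(\theta)$. Both quantities are therefore at most $6\delta_j(\theta)$. Summing over $\theta$ gives the result. ∎

**Lemma 9.** *In each call to Explore$(j)$ with $j\le L$, the mean of $\Gamma(\rho_j)$ is at most $\epsilon/4$.*

*Proof.* Index the iterations of the call by $t$, and write $e=e_{j-1}$, which is constant during the call. Let $z_t,v_t$ attain $\Gamma(\rho_{j,t})$.

The run is deterministic, and we now sample from it. For each epoch $k$, draw an iteration $t_k$ uniformly in that epoch, and a uniform sign $\chi_k$, all independently. Let $R=\sum_k\delta_{j,t_k}$. The cross terms vanish in expectation, so
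$$K\cdot\operatorname{mean}\Gamma(\rho_j)=\mathbb E\sum_kB(z_{t_k},v_{t_k})=\mathbb E\,B\Big(\sum_k\chi_kz_{t_k},\ \sum_k\chi_kv_{t_k}\Big).$$
Lemma 8 holds for every weighting, so both arguments of $B$ have norm at most $6d\|R\|$. By Lemma 1,
$$K\cdot\operatorname{mean}\Gamma(\rho_j)\le288\,d^4\,\mathbb E\|R\|^2.\tag{9}$$

It remains to bound $\|R\|$. We have $\mathbb ER=\sum_k\delta^k$, so $\|\mathbb ER\|\le4Ld^3\Lambda$ by Lemma 6. For fixed $\theta$, the variables $Y_k=\delta_{j,t_k}(\theta)/e(\theta)$ are independent and lie in $[0,1]$. They satisfy $\mathbb E\exp(Y_k)\le1+2\,\mathbb EY_k\le\exp(2\,\mathbb EY_k)$. Set
$$W=\max\Big\{0,\ \max_\theta\frac{R(\theta)-2\,\mathbb ER(\theta)}{e(\theta)}\Big\}.$$
Markov's inequality and a union bound give $\Pr(W>\lambda)\le N\exp(-\lambda)$ for $\lambda\ge0$. Hence
$$\mathbb EW^2\le\ln^2N+2\ln N+2\le5\Lambda^2.$$

Now $R(\theta)\le2\,\mathbb ER(\theta)+We(\theta)$ for all $\theta$, and $\sum_\theta\mu(\theta)e(\theta)\le Ld$ for every weighting by (3). Therefore
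$$\big(\mathbb E\|R\|^2\big)^{1/2}\le8Ld^3\Lambda+\sqrt5\,Ld\Lambda\le11Ld^3\Lambda=88\,d^4\Lambda.$$
With (9), the mean of $\Gamma(\rho_j)$ is at most $288\cdot88^2\,d^{12}\Lambda^2/K$. This is less than $\epsilon/4$ by (5). ∎

### D.3 Convergence Proof

**Proof of Theorem 1.** Fix $y\in\mathcal X$, and average Lemma 5 over the whole run. Since $P_L(x)\ge0$ and $P_L(y)=C\sum_iD_i(y\|c_i)$, inequalities (7) and (8) give
$$\operatorname{mean}\,\langle F(x),y-x\rangle\le\frac\epsilon2+\operatorname{mean}\Gamma(\rho).$$
For each $j$, the run is a union of calls to Explore$(j)$. By Lemmas 7 and 9, the mean of $\Gamma(\rho)$ is thus at most $\epsilon/2$. Finally, $K$ and $T$ are polynomial in $d$, $\Lambda$ and $1/\epsilon$, and $L=8d$, which gives the bound on $M$. ∎

**Proof of Theorem 2.** Compute $g_0=\mathrm{gap}(m_0)$ with one gradient evaluation and backward induction. Note that $g_0\le S$. If $g_0=0$, return $m_0$.

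Otherwise, define $F$ as in Sec. 2.3 with $S'=g_0/\epsilon$, and run Algorithm 1 with accuracy $\epsilon^2/2$. The run is well defined whether or not (1) holds. Return whichever of $m_0$ and $\bar x$ has the smaller gap.

If $S\le S'$, then (1) holds, and Theorem 1 with (2) gives $\mathrm{gap}(\bar x)\le\epsilon^2S'=\epsilon g_0\le\epsilon S$. If $S>S'$, then $\mathrm{gap}(m_0)=\epsilon S'<\epsilon S$. ∎

## E Consequences

### E.1 Proof of Corollary 1

Take $c$ to be an integer, and let $\epsilon=\frac12\lceil\log_2n\rceil^{-c}$. The rational number $g_0$ can be computed exactly in NC. If it is $0$, output $V(m_0)$. Otherwise $g_0\ge2^{-\mathrm{poly}(n)}$.

Run the procedure of Theorem 2. Of the two best-response values $\max_{y^1}V(y^1,x^2)$, for $x\in\{m_0,\bar x\}$, the smaller is within $\epsilon S$ of the value of the game. It suffices to compute it within $\epsilon g_0\le\epsilon S$.

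For fixed $d$ and $c$, this computation is a straight-line program of size $\mathrm{poly}(n)$ and depth $\mathrm{polylog}(n)$. Each plan is stored along with its decision rules. The operations are sums, products, maxima, minima, softmax, log-sum-exp, divisions and logarithms. Apart from fixed scalars, divisions and logarithms apply only to
$$w(\theta)\ge\big(\exp(-K)/N\big)^d,\qquad e_j(\theta)\ge N^{-d},\qquad\beta_{c_j}(a|\theta)\ge\frac1{TN},$$
all of which are at least $2^{-\mathrm{poly}(n)}$. All intermediate values are at most $2^{\mathrm{poly}(n)}$ in absolute value.

Each operation is therefore $2^{\mathrm{poly}(n)}$-Lipschitz within distance $2^{-\mathrm{poly}(n)}$ of its exact arguments. Over $\mathrm{polylog}(n)$ layers, rounding errors are amplified by at most $2^{\mathrm{poly}(n)}$, so $\mathrm{poly}(n)$ bits of precision suffice. At that precision each operation is in NC [1, 19]. For softmax and log-sum-exp, one subtracts the maximum and discards negligible terms first. ∎

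### E.2 Proof of Corollary 2

Pad all messages to a fixed polynomial length. The decision points of a player are the lists $(q_1,a_1,\dots,q_h)$ of her questions and answers, with $h\le d$. Let $A(\sigma^1,\sigma^2)$ be the probability that the referee, when given the answers in $\sigma^1$ and $\sigma^2$, asks exactly the questions in $\sigma^1$ and $\sigma^2$ and accepts. Then $V$ is the acceptance probability, and $S\le1$.

This explicit game has length $n=2^{\mathrm{poly}(|\omega|)}$, and each of its bits is computable in polynomial space. Pad it so that $\log_2n\ge2q(|\omega|)$, and apply Corollary 1 with $c=1$. NC computations can be simulated in space $\mathrm{polylog}(n)$ [2], here recomputing input bits on demand. The language is thus in PSPACE.

Conversely, every language of PSPACE has a bounded-error refereed game with one synchronous round [10]. A referee with $d=1$ simulates it by asking the two questions one after the other. ∎

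### E.3 Proof of Corollary 3

We may assume $k\le H-1$. Describe each player as follows. At time $0$, and after each non-null observation, she chooses a complete list of actions for all remaining time steps. She follows this list until the next non-null observation, whose time and value determine her next decision point.

Every pure strategy of the zs-POSG is equivalent to a pure strategy of this form, and conversely. The new game has perfect recall, the same value and the same stake, and equivalent profiles have equal gaps. Its trees have depth at most $k+1$. There are at most $\alpha^H$ actions per decision point and at most $H\alpha$ decision points directly under each sequence, so $\log_2N=O((k+1)H\log_2\alpha)$. Theorem 2 gives the first claim.

For the second claim, each entry of $A$ is a sum over trajectories of the zs-POSG, and is computable in polynomial space. Also, $S\le H$. Pad the explicit game so that $\log_2n\ge2H/\epsilon$, proceed as in App. E.2, and round the output to within $\epsilon/2$. ∎
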